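# Risk-Sensitive Control under State and Outcome Uncertainty: A Nonlinear Central Limit Theorem for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that observes neither the state nor its rewards must reason about the distribution of a return it cannot see. We determine what such an agent can achieve over a long horizon $n$ in a Partially Observable Markov Decision Process (POMDP) with mixing transitions. Risk-sensitive control reduces to the control of one Brownian motion, and the POMDP enters only through its optimal average reward and a convex subset of $\mathbb R^3$. For risk-averse criteria the error is $\tilde O(n^{1/3})$, against return fluctuations of order $\sqrt n$. When part of the reward noise stays hidden, the error is $\tilde O(n^{1/4})$, and this exponent is optimal. The constants do not depend on the numbers of states, actions or observations. We deduce a nonlinear central limit theorem over all history-dependent policies, and the second-order term of the optimal Conditional Value-at-Risk (CVaR).

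## 1 Introduction

Distributional reinforcement learning studies the law of the return. Preuett, Zhang and Ahmad (2026) carried this view to POMDPs by attaching to each conditional plan a $\psi$-vector, which holds one return distribution for each initial state. Their motivation is risk-sensitive control, but their planner selects plans by their means. They leave open which return distributions can be reached, and what the best of them is worth under a risk measure.

The difficulty is that the accumulated reward is hidden. The exact information state is a joint distribution of the state and the reward so far, and it grows with the horizon. The policy can react to this distribution, so the return need not be approximately Gaussian even when the hidden chain mixes in one step.

We show that over long horizons only three rates matter: the mean reward given up, the variance that observations reveal, and the variance that stays hidden. Our contributions are as follows.

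- **A Brownian Model with a Sharp Error Bound.** Every policy is approximately dominated by a control of a Brownian model built from these rates, and conversely. With persistent hidden noise, the error for risk-averse criteria is $\tilde O(n^{1/4})$. We prove a matching lower bound.
- **A Nonlinear Central Limit Theorem.** At scale $\sqrt n$, optimal values converge to those of a family of laws indexed by a planar convex set. Peng's $G$-normal distribution is the case with no hidden variance. For CVaR the limit is explicit.
- **A Tracking Theorem.** Suppose a random path has its velocity in a convex set only in conditional expectation. A noisy follower can still stay within $\tilde O(\sqrt N)$ of it for $N$ steps, using $\sqrt N$ decisions. This is the main new tool.

## 2 Setting

Let $\mathcal P=\langle\mathcal S,\mathcal A,\mathcal O,T,\Omega,b_0,\mathcal R\rangle$ be a finite POMDP with $|\mathcal R|\le1$. The initial state has law $b_0$. At time $t$ the agent chooses $a_t$, possibly at random, from the history $y_t=(a_0,o_1,\dots,a_{t-1},o_t)$. Then $s_{t+1}\sim T(s_t,a_t,\cdot)$ and $o_{t+1}\sim\Omega(\cdot,s_{t+1},a_t)$. Rewards are not reported separately. The return is
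$$G_n=\sum_{t<n}\mathcal R(s_t,a_t).$$
Its law is the $b_0$-mixture of the policy's undiscounted $n$-step $\psi$-vector.

For a possible history $y$ of length $t$, let $m(y)$ and $w(y)$ be the conditional mean and variance of $G_t$. Let $P(\cdot\mid y,a)$ be the law of the next observation. None of these depends on the policy. Fix $\delta\in(0,1/2]$.

**Assumption 1 (mixing).** $T(s,a,s')\ge\delta\,T(\bar s,a,s')$ for all $s,\bar s,a,s'$.

**Assumption 2 (persistent hidden noise).** $w(y)\ge\delta(t-1)$ for every possible history $y$ of length $t$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated. We write $C$ for constants depending only on $\delta$, unless we say otherwise.

We compare returns through
$$d(X,X')=\sup\{\mathbb Eu(X)-\mathbb Eu(X') : u\text{ nondecreasing and 1-Lipschitz}\}.$$
This equals $\mathbb E(X-X')_+$ under the quantile coupling. The Wasserstein distance is $W_1(X,X')=d(X,X')+d(X',X)$.

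A *risk-averse criterion* is a functional $\rho$ of the law that is monotone under stochastic dominance, is $L$-Lipschitz in $W_1$, fixes constants, and satisfies $\rho(X)\le\mathbb EX$. Examples include spectral risk measures with bounded nonincreasing spectrum, and in particular
$$\mathrm{CVaR}_\alpha(X)=\max_x\{x-\alpha^{-1}\mathbb E(x-X)_+\},\qquad 0<\alpha<1.$$

### 2.1 Risk-Sensitive Planning under Partial Observability

Bäuerle and Rieder (2017) give an exact dynamic program on joint distributions of state and accumulated cost. Afsardeir et al. (2018) obtain a finite-dimensional one for sums of exponential utilities. Recent work treats iterated CVaR (Pariente and Indelman, 2026) and the decidability of risk objectives (Latha et al., 2026). The long-horizon theory of Rosenberg, Solan and Vieille (2002) and Chatterjee, Saona and Ziliotto (2022) concerns the expected average reward. These works do not describe the achievable fluctuations of the return.

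### 2.2 Central Limit Theorems under Control

For fully observed chains, selecting an average-optimal policy by its variance goes back to Mandl (1971). Peng's nonlinear central limit theorem (see Peng, 2019) treats observed increments whose variance is chosen adaptively. Chen, Epstein and Zhang (2023) apply such limits to bandits. Krylov (2020) proved the rate $n^{-1/6}$ in Peng's theorem for Lipschitz test functions, allowing degenerate variances.

These are the closest results we know. After normalization by $\sqrt n$, and up to logarithms, we obtain Krylov's exponent for all mixing POMDPs and the exponent $1/4$ under Assumption 2.

## 3 Return Distributions over Long Horizons

### 3.1 The Brownian Model

Consider a function of a history $y$, and possibly also of $a$ and $o$. We say that it *fades* if it is bounded by $C$ and changes by at most $C\theta^j$ when $y$ is replaced by a history with the same last $j$ action-observation pairs. Here $\theta<1$ depends only on $\delta$.

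**Lemma 1.** *The increments $m(yao)-m(y)$ and $w(yao)-w(y)$ fade. Given a history $y$ of length $n$, the law of $G_n$ is within $Cn^{1/4}$ of $N(m(y),w(y))$ in $W_1$.*

**Lemma 2.** *If $F(y,a)$ fades, there are a number $\mathrm{gain}(F)$ and a fading function $h_F$ such that*
$$\mathrm{gain}(F)+h_F(y)=\max_a\{F(y,a)+\mathbb E_o\,h_F(yao)\}.$$

*See Appendix A.1 for proofs.*

By optional stopping, for every policy and bounded stopping times $t\le t'$,
$$\mathbb E\Big[\sum_{i=t}^{t'-1}\big(F(y_i,a_i)-\mathrm{gain}(F)\big)\,\Big|\,y_t\Big]\le C. \tag{1}$$
The left side is at least $-C$ under the *$F$-greedy* policy, which attains the maximum in Lemma 2. Thus $\mathrm{gain}(F)$ is the optimal long-run average of $F$, and it is sublinear in $F$.

Let $v$ and $h$ be the gain and the function constructed in Lemma 2 for the expected immediate reward $\mathbb E_o[m(yao)-m(y)]$. Define $g$ and $\xi$ by
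$$m(yao)-m(y)+h(yao)-h(y)=v-g(y,a)+\xi(y,a,o),\qquad \mathbb E_o\,\xi=0. \tag{2}$$
The *gap* $g$ is nonnegative, and at every history some action has zero gap. Put
$$\sigma^2(y,a)=\mathbb E_o\,\xi^2,\qquad \eta(y,a)=\mathbb E_o[w(yao)-w(y)],\qquad \kappa=(g,\sigma^2,\eta).$$
We call $\sigma^2$ the *revealed variance* and $\eta$ the *hidden variance*. All three coordinates of $\kappa$ fade.

The *rate set* $K\subset\mathbb R^3$ is the compact convex set with support function $p\mapsto\mathrm{gain}(p\cdot\kappa)$. It is therefore determined by risk-neutral average-reward problems. It lies in $[0,C]^3$, since $g,\sigma^2,w\ge0$, and it contains a point with $g=0$. Under Assumption 2, $\eta\ge\delta$ on $K$.

A *control* is a progressively measurable $K$-valued process $(g_t,\sigma_t^2,\eta_t)$ on a filtered space carrying a Brownian motion $B$. Its return is
$$X_n=nv-\int_0^n g_t\,dt+\int_0^n\sigma_t\,dB_t+\Big(\int_0^n\eta_t\,dt\Big)^{1/2}Z,$$
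where $Z$ is an independent standard Gaussian. The controller sees $B$ and never sees $Z$. Write $\mathrm{Reg}(X)=(nv-\mathbb EX)_+$.

**Theorem 1.** *Let $n\ge2$. Put $\ell=n^{1/2}$ if Assumption 2 holds, and $\ell=n^{1/3}$ otherwise. For every policy there is a control with*
$$d(G_n,X_n)\le C\big(n/\ell+\mathrm{Reg}(G_n)\big)^{1/2}\log^{3/2}n .$$
*For every control there is a policy with*
$$d(X_n,G_n)\le C\big(n/\ell+\mathrm{Reg}(X_n)\big)^{1/2}\log^{3/2}n .$$

**Corollary 1.** *For every risk-averse criterion $\rho$, with $C$ depending only on $\delta$ and $L$,*
$$\Big|\sup_{\text{policies}}\rho(G_n)-\sup_{\text{controls}}\rho(X_n)\Big|\le
\begin{cases}Cn^{1/4}\log^{3/2}n&\text{under Assumption 2,}\\ Cn^{1/3}\log^{3/2}n&\text{in general.}\end{cases}$$

*See Appendix A.3 for proofs.*

The matching policy or control in Theorem 1 does not depend on the criterion. We assume neither a unique optimal policy nor a positive action gap. Because the bounds are uniform, they cover models with gaps of order $n^{-1/2}$, where trading mean for variance changes the value by order $\sqrt n$.

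One might expect an error of order one, as in the classical Berry–Esseen theorem. Under control this is false.

**Theorem 2.** *There is $c>0$ such that, for all large $n$, there are a POMDP satisfying Assumptions 1 and 2 with $\delta=1/36$, and a risk-averse criterion with $L=3$, for which*
$$\sup_{\text{controls}}\rho(X_n)-\sup_{\text{policies}}\rho(G_n)\ge c\,n^{1/4}\log^{-3/2}n .$$

*See Appendix A.4 for proof.*

### 3.2 Limit Laws

Now fix $\mathcal P$ and let $n\to\infty$. Put $K_0=\{(\sigma^2,\eta):(0,\sigma^2,\eta)\in K\}$. Let $\mathcal N(K_0)$ be the set of laws of
$$Y=\int_0^1\sigma_t\,dB_t+\Big(\int_0^1\eta_t\,dt\Big)^{1/2}Z,$$
where $(\sigma_t^2,\eta_t)$ is progressively measurable with values in $K_0$. Put $Y_n=(G_n-nv)/\sqrt n$.

**Theorem 3.** *Let $\rho$ be a risk-averse criterion, or let $\rho=\mathbb Eu$ with $u$ bounded, continuous and nondecreasing. Then*
$$\lim_{n\to\infty}\ \sup_{\text{policies}}\rho(Y_n)=\sup_{Y\in\mathcal N(K_0)}\rho(Y).$$

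**Corollary 2.** *Let $\sigma_*^2=\min_{K_0}(\sigma^2+\eta)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then*
$$\sup_{\text{policies}}\mathrm{CVaR}_\alpha(G_n)=nv-\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha}\,\sigma_*\sqrt n+o(\sqrt n).$$
*If $\sigma^2+\eta$ is constant on $K_0$, then $Y_n\to N(0,\sigma_*^2)$ in $W_1$ along every sequence of policies with $\mathrm{Reg}(G_n)=o(\sqrt n)$.*

*See Appendix A.5 for proofs.*

In the last case, an optimal risk-neutral plan is asymptotically optimal for every criterion in Theorem 3. In general, the CVaR limit depends only on the smallest total variance. Criteria that are not concave can also depend on how much of the variance is revealed (Section 5).

## 4 Tracking a Convex Set of Rates

To prove Theorem 1 we let one system lead and the other copy its three cumulative rates. There are two obstacles. The rates of a POMDP policy lie in $K$ only in conditional expectation. Also, each change of policy may cost a constant, so the follower must change rarely.

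Let $U\subset\mathbb R^k$ be compact, convex and contained in the ball of radius $c\ge1$. Let $H$ be its support function. Let $M=2^r$ with $r\ge1$, and cut the indices $1,\dots,M^2$ into $M$ blocks of length $M$. A sequence $(x_i)$ adapted to $(\mathcal F_i)$ is *admissible* if $|x_i|\le c$ and, for every interval $(a,b]$ inside a block,
$$\mathrm{dist}\Big(\mathbb E\Big[\sum_{a<i\le b}x_i\,\Big|\,\mathcal F_a\Big],\ (b-a)U\Big)\le c. \tag{3}$$

At the start of each block, a follower selects one of finitely many *options*. Each sequence of options determines, on one probability space, a filtration and sequences $(x_i)$ and $(z_i)$. The objects $\mathcal F_i,x_i,z_i$ depend only on the options of blocks that meet $[1,i]$. A *rule* draws each option using an independent coin, with probabilities that are measurable at the start of the block.

**Theorem 4.** *Suppose that $(x_i)$ and $(z_i)$ are admissible for every sequence of options. Suppose also that at the start $a$ of each block, for every $|q|\le1$, some option gives*
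$$q\cdot\mathbb E\Big[\sum_{a<i\le a+M}z_i\,\Big|\,\mathcal F_a\Big]\ge MH(q)-c. \tag{4}$$
*Then some rule achieves*
$$\mathbb E\Big[\max_{j\le M}\Big|\sum_{i\le jM}(x_i-z_i)\Big|\ \Big|\ \mathcal F_0\Big]\le C_{c,k}\,M r^{3/2}.$$

*See Appendix A.2 for proof.*

Condition (4) is the half-space condition of Blackwell's (1956) approachability theorem. Blackwell's rule responds to the current error. Ours responds to a forecast of the direction of the largest error, where the forecast accounts for the rule itself. Within a block the forecast is a martingale, which allows us to bound its correlation with the noise.

## 5 Examples

**Noisy sensors.** Suppose that all entries of $T$ and $\Omega$ are positive and that no $\mathcal R(\cdot,a)$ is constant. Then both assumptions hold for some $\delta$. Indeed, given the history and the states at even times, the rewards at odd times are independent and have variances bounded below. This covers almost every finite POMDP with at least two states, and the Two-State Noisy-Sensor domain of Preuett et al.

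**Revealed and hidden noise.** Let the state consist of the previous action $\bar a$ and two fresh fair signs $\varepsilon,\varepsilon'$. The agent observes $\varepsilon$, and the reward is $\sigma_{\bar a}\varepsilon+\sqrt{\eta_{\bar a}}\,\varepsilon'$. Then $K_0$ is the convex hull of the points $(\sigma_a^2,\eta_a)$, so every convex polygon in the quadrant occurs up to scaling. A segment on the first axis gives the $G$-normal distribution. The same segment on the second axis gives only symmetric scale mixtures of Gaussians.

**Failure without mixing.** Let the reward be a hidden fair sign that stays fixed until the agent pays $1$ to redraw it. There are no observations. Given a schedule with $j$ redraws, symmetry and Khintchine's inequality give $\mathbb E|G_n-x|\ge n/\sqrt{2(j+1)}$ for all $x$. Equal spacing attains this order at $x=\mathbb EG_n$. Since $\mathrm{CVaR}_{1/2}(G)=\mathbb EG-\min_x\mathbb E|G-x|$, the optimal value is $-\Theta(n^{2/3})$. Some mixing hypothesis is therefore needed in Corollary 2.

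## 6 Conclusion

For mixing POMDPs, the number $v$ and the set $K$ determine the value of every risk-averse criterion to within $o(\sqrt n)$. With persistent hidden noise, the worst-case error exponent of this reduction is exactly $1/4$.

The results have limits. We treat undiscounted finite horizons. The tracking rule comes from a fixed-point argument, and we make no claim about its computational cost. The lower bound uses models whose size grows with $n$. We do not know whether the exponent $1/3$ is optimal without Assumption 2.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

The forgetting estimates below are standard (Cappé, Moulines and Rydén, 2005). The martingale decomposition is the one used by Sethuraman and Varadhan (2005).

We use the following form of *Skorokhod's embedding*. If $\xi$ is centered and $|\xi|\le b$, then a Brownian motion $W$ has a possibly randomized stopping time $\vartheta$ such that
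$$W_\vartheta\sim\xi,\qquad |W|\le b\text{ on }[0,\vartheta],\qquad \mathbb E\vartheta=\mathbb E\xi^2,\qquad \mathbb E\vartheta^2\le4\mathbb E\xi^4.$$
Applied successively, it embeds a martingale with bounded increments. The embedding clock minus the sum of conditional variances is then a martingale. Its predictable variation is at most $4b^2$ times that sum.

**Proof of Lemma 1.** By Assumption 1, whether a pair $(a,o)$ is possible does not depend on the past. Given a history $y$ of length $t$, the states form a Markov chain.

The forward kernel at time $i$ is proportional to $T(s,a_i,s')$ times a likelihood depending on $s'$ and the pairs from step $i$ onward. Any two rows are within a factor $\delta^2$ of each other.

The backward kernel is proportional to $b_i(s)T(s,a_i,s')$, where $b_i$ is the belief. It is at least $\delta b_i(s)$, and it does not depend on later pairs.

Both kernels therefore contract total variation by $\theta=1-\delta^2$. Write $R_i=\mathcal R(s_i,a_i)$. We obtain three estimates.

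1. If two histories share their last $j$ pairs, the laws of their last $i+1$ states differ by at most $\theta^{j-i}$, for $i\le j$.
2. Appending a pair changes the law of $(s_0,\dots,s_{t-i})$ by at most $\theta^i$.
3. Bounded functions of $s_i$ and $s_{i'}$ have covariance $O(\theta^{|i-i'|})$.

The increment of $w$ is the sum over $i,i'\ge0$ of the changes in $\mathrm{Cov}(R_{t-i},R_{t-i'})$. Terms involving $R_t$ count as zero before the step. By estimates 2 and 3, each change has size at most
$$C\min(\theta^{i\wedge i'},\theta^{|i-i'|})\le C\theta^{(i\vee i')/2}.$$
For histories sharing their last $j$ pairs, the terms with $i\vee i'\le j/2$ agree up to $C\theta^{j/2}$, by estimate 1. So the increment is bounded and varies by at most $C(j+1)^2\theta^{j/4}$. The increment of $m$ is handled in the same way, with a single index.

For the Gaussian approximation, condition on $y$ and expand $G_n-m(y)$ as the Doob martingale of $s_0,s_1,\dots$. Its increments are bounded, by contraction. Each conditional variance is a bounded function of the preceding state. Their sum has mean $w(y)$, and it has variance at most $Cn$ by estimate 3.

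The embedding therefore gives $G_n-m(y)\sim W_\vartheta$ with $\mathbb E|\vartheta-w(y)|\le C\sqrt n$. The claim follows from $\mathbb E(W_\vartheta-W_{w(y)})^2=\mathbb E|\vartheta-w(y)|$. ∎

**Proof of Lemma 2.** Let $V_\gamma$ be the optimal $\gamma$-discounted value of $F$. Let $\Delta_j$ be the supremum of $V_\gamma(y)-V_\gamma(y')$ over histories sharing their last $j$ pairs. For such histories, the laws of the next observation differ by at most $\epsilon_j=\min(1-\delta,\theta^j)$.

Play at $y'$ the action that is optimal at $y$, and couple the observations maximally. This gives
$$\Delta_j\le C\theta^j+\gamma\big[(1-\epsilon_j)\Delta_{j+1}+\epsilon_j\Delta_0\big].$$
Iteration yields $\Delta_0\le C+\big(1-\prod_j(1-\epsilon_j)\big)\Delta_0$. The product is positive, so $\Delta_0\le C$. It follows that $\Delta_j\le\sum_{i\ge j}(C\theta^i+\epsilon_i\Delta_0)\le C\theta^j$.

There are countably many histories. Hence, along some sequence $\gamma\uparrow1$, both $(1-\gamma)V_\gamma(\emptyset)$ and $V_\gamma-V_\gamma(\emptyset)$ converge pointwise. Call the limits $\mathrm{gain}(F)$ and $h_F$, and pass to the limit in the Bellman equation. ∎

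### A.2 Proof of Theorem 4

In this subsection $C$ depends only on $c$ and $k$. For $\epsilon>0$ define
$$\Psi_\epsilon(p)=\epsilon\log\int_Ue^{p\cdot x/\epsilon}\,dx,\qquad 
B_\epsilon(p,\zeta)=\Psi_\epsilon(p+\zeta)-\Psi_\epsilon(p)-\zeta\cdot\nabla\Psi_\epsilon(p),$$
using Lebesgue measure on the affine hull of $U$. This is the log-Laplace transform behind the entropic barrier of Bubeck and Eldan (2015). It is convex and $c$-Lipschitz.

**Lemma 3.** *If $x,x'\in U$ satisfy $p\cdot x,\ p\cdot x'\ge H(p)-\epsilon$, then for every $\zeta$,*
$$|\zeta\cdot(x-x')|\le C\Big(B_\epsilon(p,\zeta)+\sqrt{\epsilon B_\epsilon(p,\zeta)}\Big).$$

*Proof.* Let $V$ have density proportional to $e^{p\cdot z/\epsilon}$ on $U$. The map $z\mapsto(z+x)/2$ sends $U$ into itself and lowers $p\cdot z$ by at most $\epsilon/2$. Hence
$$\mathbb E\phi(V)\ge2^{-k}e^{-1/2}\,\mathbb E\phi\big((V+x)/2\big)\quad\text{for all }\phi\ge0.$$
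Take $\phi(z)=|\zeta\cdot(z-\mathbb EV)|$ and apply Jensen's inequality. Doing the same for $x'$ gives $|\zeta\cdot(x-x')|\le C\epsilon a$, where $a=\mathbb E|S|$ and $S=\zeta\cdot(V-\mathbb EV)/\epsilon$.

Now $B_\epsilon=\epsilon\log\mathbb Ee^S$ and $\mathbb ES=0$. We have the pointwise bounds $e^S-S\ge e^{-|S|}+|S|$ and $e^S\ge e^{S_+}-1$. Jensen's inequality turns them into
$$\mathbb Ee^S\ge\max(e^{-a}+a,\ e^{a/2}-1).$$
Thus $B_\epsilon\ge\epsilon\min(a,a^2)/C$, which proves the lemma. ∎

**Lemma 4.** *Let $(x_i)$ be admissible, with block sums $X_1,\dots,X_M$. Let $P_1,\dots,P_M$ be random vectors, not necessarily adapted, with $|P_j|\le1$ and $\sum_j|P_{j+1}-P_j|\le1$. Put*
$$q_j=\mathbb E[P_j\mid\mathcal F_{(j-1)M}],\qquad \mathsf D=\sum_j\mathbb E\big[MH(q_j)-q_j\cdot X_j\big].$$
*Then*
$$\Big|\sum_j\mathbb E\big[(P_j-q_j)\cdot X_j\big]\Big|\le\mathsf D+CMr^{3/2}.$$

*Proof.* Within block $j$, including its two endpoints, write $p_i=\mathbb E[P_j\mid\mathcal F_i]$. This is a martingale in the unit ball. Its jumps between blocks have total expected size at most $1$.

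Let $\Psi$ be convex and $C$-Lipschitz on the unit ball. Then $\Psi(p_i)$ is a submartingale within each block. Telescoping gives, for any disjoint intervals $(a,b]$ inside blocks,
$$\sum\mathbb E\big[\Psi(p_b)-\Psi(p_a)\big]\le C. \tag{5}$$
Taking $\Psi=|\cdot|^2$ and applying Cauchy–Schwarz gives
$$\sum\mathbb E|p_b-p_a|\le CM. \tag{6}$$

*Dyadic decomposition.* For a dyadic interval $I$, let $X_I$ be the sum of $x_i$ over $I$, and let $p_I$ be the value of $p$ at its left endpoint. Let $I^+$ be its parent, and put $\zeta_I=p_I-p_{I^+}$. This vanishes when $I$ is a left child. Define
$$T_l=\sum_{|I|=2^l}\mathbb E[\zeta_I\cdot X_I]\quad(l<r),\qquad 
\mathsf D_l=\sum_{|I|=2^l}\mathbb E\big[2^lH(p_I)-p_I\cdot X_I\big]\quad(l\le r).$$
The quantity to be bounded equals
$$\sum_i\mathbb E[(p_i-p_{i-1})\cdot x_i]+\sum_{l<r}T_l.$$
The first sum is $O(M)$ by (6). It remains to bound $S=\sum_{l<r}|T_l|$.

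We have $\mathsf D_r=\mathsf D$. Inequality (5) with $\Psi=H$ gives $\mathsf D_l\le\mathsf D_{l+1}+|T_l|+C2^l$. Therefore
$$\mathsf D_l\le\mathsf D^++S+CM\quad\text{for all }l. \tag{7}$$

*One level.* Fix $l$, and let $I$ range over right children of length $2^l$. Let $2^l\bar x_I$ be the projection onto $2^lU$ of the conditional mean of $X_I$ at the left endpoint of $I$. By (3) and (6), replacing $X_I$ by $2^l\bar x_I$ changes $T_l$ by at most $CM$.

Let $x_I^*$ be a measurable maximizer of $p_{I^+}\cdot x$ over $U$. Since $\zeta_I$ is a martingale increment, $\mathbb E[\zeta_I\cdot x_I^*]=0$. Hence
$$|T_l|\le CM+2^l\sum_I\mathbb E\big|\zeta_I\cdot(\bar x_I-x_I^*)\big|.$$

Put $d_I=H(p_{I^+})-p_{I^+}\cdot\bar x_I\in[0,2c]$. Applying (3) to $I$ and to its sibling gives
$$2^l\sum_I\mathbb Ed_I\le\mathsf D_{l+1}+CM^22^{-l}.$$

Let $\epsilon_I$ be the least power of two that is at least $\max(d_I,M^{-2})$. It has at most $Cr$ possible values. Let $B_I$ be the sum of $B_\epsilon(p_{I^+},\zeta_I)$ over all these values. The linear terms have mean zero, so (5) gives $\sum_I\mathbb EB_I\le Cr$.

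By Lemma 3, $|\zeta_I\cdot(\bar x_I-x_I^*)|\le C(B_I+\sqrt{\epsilon_IB_I})$. Cauchy–Schwarz now yields
$$|T_l|\le C\Big(M+2^lr+\sqrt{r\,(2^l\mathsf D_{l+1}^++M^2)}\Big).$$

*Summing the levels.* By (7),
$$S\le CMr^{3/2}+C\sqrt{Mr\,(\mathsf D^++S+M)}\le CMr^{3/2}+\tfrac12(\mathsf D^++S).$$
Thus $S\le\mathsf D^++CMr^{3/2}$. Finally, (3) gives $\mathsf D\ge-cM$, so $\mathsf D^+\le\mathsf D+cM$. ∎

**Proof of Theorem 4.** Let $X_j$ and $Z_j$ be the block sums, and put $e_j=\sum_{i\le j}(X_i-Z_i)$. Let $j^*$ be the first maximizer of $|e_j|$. Put
$$P_j=\mathbf 1\{j\le j^*\}\,e_{j^*}/|e_{j^*}|,$$
with $0/0=0$. Then $\max_j|e_j|=\sum_jP_j\cdot(X_j-Z_j)$.

We define the rule backward on the finite tree of option sequences. Fix the options before block $j$, and suppose that the rule is already defined for later blocks. For each option $\omega$, let $u_\omega$ and $u'_\omega$ be the conditional means of $P_j$ and $Z_j$ at the start of the block when $\omega$ is chosen.

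By Kakutani's theorem, there is a distribution $\pi$ on options supported on the maximizers of
$$\omega\mapsto\Big(\sum_{\omega'}\pi_{\omega'}u_{\omega'}\Big)\cdot u'_\omega .$$
The set of such $\pi$ has a closed graph as a function of $(u,u')$, so it has a Borel selection. Use that selection in block $j$.

Adjoin the options chosen so far to the filtration. Both sequences remain admissible, because $U$ is convex. By construction $q_j=\sum_\omega\pi_\omega u_\omega$, so (4) shows that $\mathsf D\le cM$ for the sequence $(z_i)$. Lemma 4, applied to each sequence, gives
$$\sum_j\mathbb E[P_j\cdot X_j]\le M\sum_j\mathbb EH(q_j)+CMr^{3/2},$$
$$\sum_j\mathbb E[P_j\cdot Z_j]\ge M\sum_j\mathbb EH(q_j)-CMr^{3/2}.$$
Subtracting gives the bound. The same argument applies after conditioning on any event in $\mathcal F_0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

We prove both directions together. The given policy or control is the *leader*, and the one to be constructed is the *follower*. Primes mark the follower's quantities. Put
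$$\mathsf e=(n/\ell+\mathrm{Reg})^{1/2}\log^{3/2}n,$$
where $\mathrm{Reg}$ is the leader's regret.

**Step 1: a common form.** For either system, let $D$ and $A$ be the totals of $g$ and $\sigma^2$ up to time $n$. Let $\Xi$ be the martingale term, $\sum\xi$ or $\int\sigma\,dB$. Let $J$ be $w(y_n)$ or $\int\eta\,dt$. In the POMDP, $J-\sum\eta$ is a martingale with bounded increments, so its $L^1$ norm is at most $C\sqrt n$.

Fix a nondecreasing 1-Lipschitz function $u$, and put $f(x,j)=\mathbb Eu(nv+x+\sqrt jZ)$. By Lemma 1 and (2), the expected utility of either system is
$$\mathbb Ef(\Xi-D,J)+O(n^{1/4}). \tag{8}$$
For the leader, $\mathbb ED\le\mathrm{Reg}+C$. The coupling below does not depend on $u$.

**Step 2: a change of time.** Define
$$\nu_0=\max_K\frac{\sigma^2}{1/\ell+g},\qquad \nu=\max(1,\nu_0)\le C\ell,$$
$$\lambda(\kappa)=\Big(\frac1\ell,\ g,\ \frac{\sigma^2}\nu,\ \frac\eta\ell\Big),\qquad \chi(\kappa)=\frac1\ell+g+\frac{\sigma^2}{\nu}.$$
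We call $\chi$ the *cost*. It satisfies $|\lambda|\le C\chi$ and $1/\ell\le\chi\le C$. The set $U=\{\lambda(\kappa)/\chi(\kappa):\kappa\in K\}$ is compact, convex and bounded by $C$. Let $H$ be its support function.

Let $\Lambda(t)$ be the cumulative value of $\lambda$, interpolated linearly for the POMDP. Cut a run into pieces of cost exactly one, and record the increment of $\Lambda$ on each piece. For a control, these increments lie in $U$.

For a policy, the increments are admissible when each piece is considered observed at the next integer time. To see this, take $|q|\le1$ and put $F_q=q\cdot\lambda-H(q)\chi$. This is an affine function of $\kappa$ with bounded coefficients, and its maximum on $K$ is zero. So it fades and has gain zero. Inequality (1) then gives (3), because rounding the endpoints changes $\Lambda$ by at most $C$.

For blocks of length $M$, index the options by a $1/M$-net of directions $q$. A policy follows option $q$ by acting $F_q$-greedily. A control follows it by using a point of $K$ that maximizes $q\cdot\lambda/\chi$. Both satisfy (4).

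The function $F^\circ=\sigma^2/\nu-g-1/\ell$ has gain at most zero. Hence, for either system,
$$\mathbb EA/\nu\le n/\ell+\mathbb ED+C. \tag{9}$$
The leader's total cost $\tau$ up to time $n$ therefore satisfies
$$1\le\tau\le Cn,\qquad \mathbb E\tau\le C(n/\ell+\mathrm{Reg}).$$

Until Step 6, assume that $\nu_0\ge1$. Then $F^\circ$ has gain zero. To *wait* means to act $F^\circ$-greedily or, for a control, to use a point of $K$ attaining $\nu_0$. During a wait, revealed variance accumulates at an almost surely positive long-run rate. For a policy this follows from Lemma 2 and the martingale law of large numbers.

For a wait ending at a stopping time, the greedy case of (1) and monotone convergence give
$$\mathbb E[\text{cost}]\le\frac2\nu\,\mathbb E[\text{revealed variance}]+C, \tag{10}$$
conditionally on the start of the wait.

**Step 3: the coupling.** Continue the leader after time $n$ by waiting forever. Represent its martingale as a Brownian motion $W$, relative to a filtration $(\mathcal G_a)$, evaluated along a nondecreasing family of stopping times. We call this family its *clock*.

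For a policy, use Skorokhod's embedding, and draw each observation conditionally on the embedded value of $\xi$. For a control, use the Dambis–Dubins–Schwarz theorem, with clock $\int\sigma^2dt$. In both cases the leader's past is measurable at its current clock. Auxiliary independent coins are included in $\mathcal G_0$, but each is consulted only when it is used.

Drive the follower by the same $W$, with its own clock. Group the leader's unit-cost pieces into epochs, where epoch $r\ge1$ has $2^r$ blocks of length $2^r$. The *last block* is the one in which the leader reaches time $n$. There are at most $C\sqrt\tau$ blocks up to this one, each of length at most $C\sqrt\tau$.

For each block, the follower does the following.

1. It waits until its clock is at least the leader's clock at the end of that block.
2. It selects an option and plays it until it has incurred a cost equal to the block length. A policy stops at the next integer time.

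Let $x_i$ be the leader's unit-cost increments. Let $z_i$ be the follower's, excluding waits and the bounded overshoot in each block. Select options by Theorem 4, restarting in each epoch, with the following filtrations.

- If the leader is a policy, use the filtration of its history and the options chosen. The $z_i$ lie in $U$ pathwise.
- If the leader is a control, use the follower's information: its history, $W$ up to its clock, the coins already used, and the leader's run through the current block. The $x_i$ lie in $U$ pathwise. The wait before a block is included in the information at the start of that block.

In both cases the two sequences are admissible. To define the rule, we let this procedure continue through whole epochs. The actual follower switches to zero gap after the last block, and we read its return at time $n$.

The follower is legitimate. If it is a policy, each observation has conditional law $P(\cdot\mid y,a)$ given everything consulted so far. Its history thus has the same law as under the policy $\pi(a\mid y)=\mathbb P(a_t=a\mid y_t=y)$, and (1) remains valid with the extra information.

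If it is a control, its rates are adapted to $\mathcal G$ evaluated along its clock. Its martingale is continuous with quadratic variation $\int\sigma^2dt$. It therefore equals $\int\sigma\,dB$ on an extension of the space.

**Step 4: the discrepancy.** Let $E$ be the largest value of $|\sum(x_i-z_i)|$ at block endpoints through the last block. Whether an epoch is needed is known when it starts. Theorem 4 gives
$$\mathbb EE\le C\log^{3/2}n\sum_r2^r\,\mathbb P(\text{epoch }r\text{ is needed})\le C\,\mathbb E\sqrt\tau\,\log^{3/2}n\le C\mathsf e .$$

Let $V$ be the total clock time spent in the follower's waits. Suppose that the last nonempty wait precedes block $j$. Then $V$ equals the leader's clock at the end of block $j$, minus the clock time used by the follower in its first $j-1$ blocks, plus an overshoot. We bound this in three parts.

- If clocks are replaced by revealed variances, the difference is at most $C\nu(E+\sqrt\tau)$. This follows from the third coordinate of the tracking error.
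- The revealed variance in all blocks is at most $C\nu\tau$. By Doob's inequality and the embedding bound in Appendix A.1, the largest replacement error has mean at most $C\sqrt{\nu\,\mathbb E\tau}$.
- Each overshoot is at most the time $W$ needs to move a distance $C$ after a stopping time. The sum of the overshoots thus has mean at most $C\,\mathbb E\sqrt\tau$.

So $\mathbb EV\le C\nu\mathsf e$. The expected revealed variance in the waits equals $\mathbb EV$. By (10), their expected total cost is at most $C\mathsf e$. Therefore
$$Q=E+\sqrt\tau+(\text{total cost of the waits})\qquad\text{satisfies}\qquad\mathbb EQ\le C\mathsf e .$$

At every moment through its last block, the follower's vector $\Lambda'$ is within $CQ$ of $\Lambda(t)$ for some $t\le n$. One can take $t$ to be the time at which the leader began the current block. At the end of the last block, $\Lambda'$ is within $CQ$ of $\Lambda(n)$.

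Compare first coordinates. If the follower reaches time $n$ before finishing its last block, the corresponding $t$ satisfies $n-t\le C\ell Q$. Otherwise it finishes with at most $C\ell Q$ time left, which it spends at zero gap. Rates are bounded, $g\ge0$ and $\nu\le C\ell$. So in both cases $D'\le D+CQ$, and the totals of $\sigma^2$ and $\eta$ differ by at most $C\ell Q$.

Let $\vartheta$ and $\vartheta'$ be the two clocks at time $n$. They are within $C\sqrt n\le C\ell\mathsf e$ of $A$ and $A'$ in $L^1$. We have shown that
$$D'\le D+CQ,\qquad \mathbb E|\vartheta-\vartheta'|+\mathbb E|J-J'|\le C\ell\mathsf e, \tag{11}$$
with $\Xi=W_\vartheta$ and $\Xi'=W_{\vartheta'}$.

**Step 5: comparing utilities.** The function $f$ is nondecreasing and 1-Lipschitz in $x$, and $|f(x,j)-f(x,j')|\le|\sqrt j-\sqrt{j'}|$. Also $\mathbb E(\Xi-\Xi')^2=\mathbb E|\vartheta-\vartheta'|$. By (11),
$$\mathbb Ef(\Xi-D,J)-\mathbb Ef(\Xi'-D',J')\le C\big(\mathsf e+\sqrt{\ell\mathsf e}\big).$$
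For $\ell=n^{1/3}$ we have $\ell\le C\mathsf e$, so the right side is at most $C\mathsf e$.

Now suppose that Assumption 2 holds. Then $J,J'\ge\delta n/2$, and in that range $|f_{xx}|+|f_j|\le C/\sqrt n$.

Define $(\bar D,\bar J)=(D,J)$ if $\vartheta\le\vartheta'$, and $(\bar D,\bar J)=(D',J')$ otherwise. This pair is $\mathcal G_{\vartheta\wedge\vartheta'}$-measurable. By (11), $\bar D\le D+CQ$ and $D'\le\bar D+CQ$. Hence
$$\mathbb Ef(\Xi-D,J)-\mathbb Ef(\Xi'-D',J')\le\mathbb E\big[f(W_\vartheta-\bar D,\bar J)-f(W_{\vartheta'}-\bar D,\bar J)\big]+C\mathsf e+\frac{C\ell\mathsf e}{\sqrt n}.$$
Itô's formula, started at $\vartheta\wedge\vartheta'$, bounds the expectation on the right by $C\,\mathbb E|\vartheta-\vartheta'|/\sqrt n$. For $\ell=\sqrt n$, the total is again at most $C\mathsf e$. Together with (8), this proves the theorem when $\nu_0\ge1$.

**Step 6: the case $\nu_0<1$.** Let the follower simulate an independent copy of the leader in advance, continued arbitrarily after time $n$. Omit all waits. The tracking argument still gives the bounds on $D'$ and $J-J'$ in (11).

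Since $\nu=1$, inequality (9) gives $\mathbb E|\Xi|+\mathbb E|\Xi'|\le C\mathsf e$. We may therefore delete both martingale terms from (8). The Lipschitz estimates of Step 5 finish the proof. ∎

**Proof of Corollary 1.** In the quantile coupling,
$$\rho(X)\le\rho(X\vee X')\le\rho(X')+L\,d(X,X').$$
A zero-gap policy or control has return within $C\sqrt n$ of $nv$ in $L^1$. Its value is therefore at least $nv-CL\sqrt n$. Since $\rho\le\mathbb E$, every policy or control that does at least as well has regret at most $CL\sqrt n$. Apply Theorem 1 to these policies and controls. ∎

### A.4 Proof of Theorem 2

The example is a quadratic investment problem with a fixed charge for changing position. The balance behind its exponent is familiar from portfolio choice with fixed transaction costs (Altarovici, Muhle-Karbe and Soner, 2015).

**The model.** Put $\mu=1/(\sqrt n\log n)$ and $\mathcal A=[1,3]\cap n^{-1}\mathbb Z$. A state is a triple $(\bar a,\varepsilon,\varepsilon')\in\mathcal A\times\{\pm1\}^2$. Action $a$ replaces $\bar a$ by $a$ and draws both signs afresh. The agent observes the new $\varepsilon$. Initially $\bar a=2$, $\varepsilon=1$, and $\varepsilon'$ is fair. The reward is
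$$\bar a\varepsilon+\varepsilon'+\mu a-\mathbf 1\{a\ne\bar a\}.$$
Transitions do not depend on the state, and $w(y_t)=t$. After division of the rewards by $6$, both assumptions hold with $\delta=1/36$. We work without this division, which only rescales the conclusion.

Here $v=3\mu$. Every discounted value function is $\bar a\varepsilon$ plus a function of $\bar a$, and hence so is $h$. Thus $\sigma^2(y,a)=a^2$ and $\eta=1$. The long-run averages of constant policies show that
$$(\mu(3-a),\,a^2,\,1)\in K\quad\text{for all }a\in\mathcal A.$$

Let $u(x)=-\frac\mu2(2/\mu-x)^2$ for $|x|\le1/\mu$, continued along its tangent lines. Then $u$ is concave with $1\le u'\le3$. So $\rho=u^{-1}(\mathbb Eu)$ is a risk-averse criterion with $L=3$. It suffices to prove the gap for $\mathbb Eu$. Put
$$u^*=-\tfrac\mu2\big(4\mu^{-2}e^{-\mu^2n}+n\big).$$

**A control attains $u^*-o(1)$.** Let $S_t=\frac2\mu\exp(-\mu B_t-\frac32\mu^2t)$. Then
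$$dS_t=-\mu S_t(\mu\,dt+dB_t),\qquad \mathbb ES_n^2=4\mu^{-2}e^{-\mu^2n}.$$
Use the point of $K$ corresponding to the action nearest $\mu S_t$. Except with probability $e^{-\Omega(\log^2n)}$, the process $\mu S_t$ stays in $[1,3]$. Hence $X_n=2/\mu-S_n+\sqrt nZ+o(1)$ in $L^1$. Since $u$ lies above the quadratic, $\mathbb Eu(X_n)\ge u^*-o(1)$.

**Every policy loses.** Let $N$ be the number of switches, and now put
$$S_t=2/\mu-\sum_{i<t}a_i(\mu+\varepsilon_{i+1}).$$
Then $G_n=G^\circ-N+O(1)$, where $G^\circ=2/\mu-S_n+\sum_{i<n}\varepsilon_i'$. Azuma's inequality gives $|G^\circ|\le1/\mu$ except with probability $e^{-\Omega(\log^2n)}$. The hidden signs are independent of $S_n$, and $u'\ge1$. Therefore
$$\mathbb Eu(G_n)\le-\tfrac\mu2(\mathbb ES_n^2+n)-\mathbb EN+O(1).$$

With $\mu'=\mu/(1+\mu^2)$, completing the square gives
$$\mathbb E[S_{t+1}^2\mid y_t,a_t]=\frac{S_t^2}{1+\mu^2}+(1+\mu^2)(a_t-\mu'S_t)^2.$$
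For large $n$ we have $(1+\mu^2)^{-n}\ge e^{-\mu^2n}\ge\frac12$. Hence
$$u^*-\mathbb Eu(G_n)\ge\mathbb E\Big[N+\frac\mu4\sum_{t<n}(a_t-\mu'S_t)^2\Big]-O(1). \tag{12}$$

Cut time into intervals $I$ of length $b=\lfloor\mu^{-3/2}\rfloor$. If $I$ contains a switch, it contributes at least $1$ to the bracket in (12). Otherwise the action is a constant $a\ge1$ on $I$. The contribution is then at least $\frac14\mu\mu'^2V_I$, where
$$V_I=\min_x\sum_{t\in I}\Big(\sum_{i<t}(\mu+\varepsilon_{i+1})-x\Big)^2 .$$

The variable $V_I$ does not depend on the policy. Since $\mu\sqrt b\to0$, Donsker's theorem shows that $V_I/b^2$ converges in law to $\min_x\int_0^1(B_t-x)^2dt$, which is positive almost surely. Also $\mu^3b^2\to1$. So each interval contributes at least an absolute positive constant in expectation.

There are $\lfloor n/b\rfloor\sim n^{1/4}\log^{-3/2}n$ intervals, which proves the theorem. ∎

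### A.5 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** By uniform approximation, we may assume that $u$ is Lipschitz.

Take $Y\in\mathcal N(K_0)$. By Brownian scaling, $nv+\sqrt nY$ is the return of a control with zero regret. Theorem 1 gives policies with $d(Y,Y_n)\to0$. This proves the lower bound.

For the upper bound, we first show the following.

**Claim.** *If $\mathrm{Reg}(G_n)=O(\sqrt n)$, there are $\tilde Y_n\in\mathcal N(K_0)$ with $d(Y_n,\tilde Y_n)\to0$.*

Theorem 1 gives controls with $d(G_n,X_n)=o(\sqrt n)$. Testing against the identity function shows that $\mathrm{Reg}(X_n)=O(\sqrt n)$. After rescaling time to $[0,1]$, we therefore have $\mathbb E\int_0^1g_t\,dt\to0$.

By compactness, for each $\epsilon>0$ there is $C_\epsilon$, depending on $K$, such that
$$\mathrm{dist}\big((\sigma^2,\eta),K_0\big)\le\epsilon+C_\epsilon g\quad\text{on }K.$$
Project $(\sigma_t^2,\eta_t)$ onto $K_0$, keeping the same $B$ and $Z$. Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the two normalized noise terms change by $o(1)$ in $L^2$. Deleting the gap term only raises the return. This proves the claim.

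For risk-averse $\rho$, the claim suffices. As in Corollary 1, a policy that does at least as well as a zero-gap policy has regret $O(\sqrt n)$.

For bounded $u$, fix $b>0$. Modify any policy so that it uses zero-gap actions once its accumulated gap reaches $b\sqrt n$. The modified policy has regret at most $b\sqrt n+C$.

Under either policy, $Y_n+D/\sqrt n$ has second moment at most $C$. Hence the probability that the threshold is reached and $Y_n>-b/2$ is at most $C/b^2$. So the modification lowers $\mathbb Eu(Y_n)$ by at most
$$u(-b/2)-u(-\infty)+C\|u\|_\infty/b^2.$$
Apply the claim to the modified policies, and then let $b\to\infty$. ∎

**Proof of Corollary 2.** Take $Y\in\mathcal N(K_0)$. Follow the martingale $\int\sigma\,dB$ by an independent Brownian motion run for time $\int_0^1\eta_t\,dt$. A time change then gives $Y\sim W_\vartheta$ for the bounded stopping time
$$\vartheta=\int_0^1(\sigma_t^2+\eta_t)\,dt\ge\sigma_*^2.$$
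Optional stopping gives $\mathbb E(x-Y)_+\ge\mathbb E(x-\sigma_*Z)_+$ for every $x$. Thus
$$\mathrm{CVaR}_\alpha(Y)\le\mathrm{CVaR}_\alpha(\sigma_*Z)=-\sigma_*\varphi(\Phi^{-1}(\alpha))/\alpha,$$
and a constant control attains equality. The expansion follows from Theorem 3.

If $\sigma^2+\eta$ is constant on $K_0$, then $\vartheta=\sigma_*^2$, and $\mathcal N(K_0)$ is a single Gaussian law. The claim gives $d(Y_n,\sigma_*Z)\to0$. Moreover,
$$d(\sigma_*Z,Y_n)=d(Y_n,\sigma_*Z)-\mathbb EY_n,$$
and $\mathbb EY_n\to0$ when the regret is $o(\sqrt n)$. Hence $W_1(Y_n,\sigma_*Z)\to0$. ∎
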